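# When Newton-type Clients Diverge: Sharp Stepsize-Ratio Thresholds for Hybrid Primal-Dual Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study primal-dual methods on a server-client network in which a client may scale its primal step by an inverse Hessian and its dual step by the Hessian itself, as in the FedHybrid method of Niu and Wei. With gradient-type clients, any ratio of dual to primal stepsize works once both stepsizes are small. We show that this fails for Newton-type clients, and we determine where it fails. For the Newton-type Method of Multipliers that FedHybrid approximates, the critical ratio is exactly $4\kappa_\mu/(\sqrt{\kappa_\mu}-1)^4$, where $\kappa_\mu$ is the condition number of the penalized local objectives. Below this ratio, small stepsizes give linear convergence from any initial point. Above it, two clients with the same smooth, strongly convex objective can diverge for all sufficiently small stepsizes. For FedHybrid with Newton-type clients, the critical ratio is $(4+o(1))/\kappa$, where $\kappa$ is the unpenalized condition number. For arbitrary mixtures of clients, we give a personalized stepsize condition whose constants are within a factor of four of the best possible. We also show that two groups of clients, each stable alone, can diverge together.

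## 1 Introduction

In federated optimization, $n$ clients with private objectives $f_i:\mathbb R^d\to\mathbb R$ minimize $\sum_i f_i$ by exchanging vectors with a server. Giving the server a variable $x_0$ and each client a variable $x_i$ leads to the consensus problem

$$\min_{x_0,\dots,x_n}\ \sum_{i=1}^n f_i(x_i)\qquad\text{s.t. } x_0=x_i,\quad i\in[n].\tag{1}$$

FedHybrid [1] solves (1) by simultaneous primal and dual steps on an augmented Lagrangian with penalty $\mu$. A gradient-type client takes plain steps. A Newton-type client forms $D_i=\nabla^2f_i(x_i)+\mu I$, multiplies its primal step by $D_i^{-1}$, and multiplies its dual step by $D_i$.

The guarantee in [1] requires the dual variables to move much more slowly than the primal ones. If the Hessians lie between $mI$ and $\ell I$, and all clients are Newton-type with primal stepsize $a$ and dual stepsize $b$, it asks for

$$b/a\le \frac{m^2}{21(\ell+\mu)^2}.$$

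For gradient-type clients, no such restriction is needed when the steps are small, because the Arrow–Hurwicz flow converges at every ratio [2, 3]. The same holds for Newton-type clients with quadratic objectives, since their preconditioners are constant. Linearization therefore cannot answer the following question.

*Do Newton-type clients need a separation of time scales, however small their steps are? If so, how large must it be?*

**Contributions.** Let $\kappa=\ell/m$ and $\kappa_\mu=(\ell+\mu)/(m+\mu)$. First, we find the exact critical ratio, $4\kappa_\mu/(\sqrt{\kappa_\mu}-1)^4$, for the method that uses the full primal and dual Hessians. This also gives the exact amount of friction needed by Newton's method with momentum.

Second, we prove that FedHybrid with Newton-type clients converges for small steps whenever $b/a<4\kappa/(\kappa+1)^2$, for every penalty. This bound is asymptotically sharp as $\kappa_\mu\to\infty$, including the constant $4$.

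Third, we give a condition for arbitrary mixtures of clients with personalized stepsizes, and counterexamples that match it within a factor of four.

In these results, how small the steps must be depends on the continuity of the Hessians. We prove that this dependence is unavoidable.

**Related Work.** Saddle-point flows with constant preconditioners go back to Arrow, Hurwicz and Uzawa [2]; see also [3]. Newton-type multiplier methods were studied locally by Tapia [4], and for minimax problems in [5]. Hybrid methods appear in [1, 6, 7]. The closest results are the global guarantees of Niu and Wei [1, 6], which are sufficient conditions obtained by a two-timescale analysis. We know of no earlier necessary condition on the ratio for these methods.

Another line of work studies stepsize ratios for gradient descent-ascent on nonconvex problems [8, 9]. There, instability is already visible on quadratics. Counterexamples for the heavy-ball method on strongly convex functions [10, 11] are closer in spirit, and we borrow the use of rotating planar trajectories from [11]. Those examples rely on large steps, whereas ours persist as the steps tend to zero.

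Our proofs use several classical ideas. Combining a saddle function with quadratic forms in its gradient is due to Brayton and Moser [12]. The term that handles gradient-type clients is the Krasovskii function used in [3]. The matrix inequality behind the exact threshold is the one underlying Kantorovich's inequality. The counterexamples use lamination [13] and averaging [14].

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The matrix $Z=\frac1n\mathbb 1_n\mathbb 1_n^\top\otimes I_d$ projects onto consensus vectors, and $M=I-Z$. We write $A\asymp B$ if each quantity is at most a constant times the other, uniformly in the state. When $d=2$, we identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm i$ and $\langle u,v\rangle=\operatorname{Re}(u\bar v)$.

## 2 Preliminaries

We work under the hypothesis of [1].

**Assumption 1.** Each $f_i$ is $C^2$, and $m_iI\preceq\nabla^2f_i\preceq\ell_iI$ with $0<m\le m_i\le\ell_i\le\ell$.

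We take $m<\ell$ and call such a family, for any $n$ and $d$, an *$(m,\ell)$-instance*. It is *smooth* if every $f_i$ is $C^\infty$. For a penalty $\mu>0$, put $\alpha=m+\mu$ and $\beta=\ell+\mu$, so that $\kappa_\mu=\beta/\alpha$.

**Augmented Lagrangian.** Let $x=(x_1,\dots,x_n)$, $\tilde x=(x_0,x)$, $f(x)=\sum_if_i(x_i)$ and $(W\tilde x)_i=x_0-x_i$. The augmented Lagrangian of (1) is

$$\tilde L(\tilde x,\lambda)=f(x)+\langle\lambda,W\tilde x\rangle+\tfrac\mu2\|W\tilde x\|^2.\tag{2}$$

It has a unique saddle point $(\tilde x^*,\lambda^*)$, whose value we denote by $L^*$.

**Consensus Update.** The minimizer of (2) over $x_0$ is $x_0=\frac1n\sum_i(x_i-\lambda_i/\mu)$. Substituting it gives

$$L(x,\lambda)=f(x)-\langle\lambda,Mx\rangle+\tfrac\mu2\|Mx\|^2-\tfrac1{2\mu}\|Z\lambda\|^2.\tag{3}$$

The partial gradients of $L$ are

$$r=\nabla_xL=\nabla f(x)+\mu Mx-M\lambda,\qquad e=\nabla_\lambda L=-Mx-Z\lambda/\mu.\tag{4}$$

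Their blocks are $e_i=x_0-x_i$ and $r_i=\nabla f_i(x_i)-\lambda_i-\mu e_i$.

**Lemma 1.** Let $\zeta=(x-x^*,\lambda-\lambda^*)$. Then $\|r\|+\|e\|\asymp\|\zeta\|\asymp\|r\|+\|\lambda-\lambda^*\|$. If $\nabla^2f+\mu M\succeq\Sigma\succ0$ everywhere, then

$$L^*-L(x,\lambda)\ge\tfrac1{2\beta}\|\lambda-\lambda^*\|^2-\tfrac12r^\top\Sigma^{-1}r.$$

## 3 Algorithms

We describe each method by a flow $\dot\zeta=F(\zeta)$. Its *iterates at scale $\eta$* are $\zeta^{k+1}=\zeta^k+\eta F(\zeta^k)$. Changing $\eta$ multiplies all stepsizes by a common factor and preserves their ratios.

### 3.1 Newton-type Method of Multipliers

Let $\tilde H=\nabla^2_{\tilde x\tilde x}\tilde L$. Using the primal and dual Newton directions at the current point gives the method that we call NMM:

$$\dot{\tilde x}=-a\tilde H^{-1}\nabla_{\tilde x}\tilde L,\qquad\dot\lambda=b\,(W\tilde H^{-1}W^\top)^{-1}W\tilde x.\tag{5}$$

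The Newton-type updates of [1] are distributed approximations of these directions.

### 3.2 FedHybrid

Let $J_1$ and $J_2$ be the sets of gradient-type and Newton-type clients. Put $D_i=I$ for $i\in J_1$ and $D_i=\nabla^2f_i(x_i)+\mu I$ for $i\in J_2$. The FedHybrid flow is

$$\dot x_i=-a_iD_i^{-1}r_i,\qquad\dot\lambda_i=b_iD_ie_i.\tag{6}$$

Its iterates at scale $\eta$ are those of Algorithm 1 in [1] with stepsizes $\eta a_i$ and $\eta b_i$.

We write FedH-N for the case $J_2=[n]$, $a_i=a$, $b_i=b$. For NMM and FedH-N we put $\gamma=b/a$. Rescaling time then lets us take $a=1$.

## 4 Convergence Analysis

**Performance Metric.** We call a method *stable* on an instance if both of the following hold:

1. Every solution of its flow converges exponentially to the saddle point.
2. For every bounded set of initial points, there is $\eta_0>0$ such that the iterates converge linearly at every scale $\eta\le\eta_0$.

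### 4.1 Thresholds for Strongly Convex Functions

Define

$$K=\frac{\alpha+\beta}{2\sqrt{\alpha\beta}},\qquad\gamma^*=\frac1{(K-1)^2}=\frac{4\kappa_\mu}{(\sqrt{\kappa_\mu}-1)^4}.\tag{7}$$

**Theorem 1.**

(a) If $\gamma<\gamma^*$, then NMM is stable on every $(m,\ell)$-instance.

(b) If $\gamma>\gamma^*$, there are a smooth $(m,\ell)$-instance with $n=d=2$ and $f_1=f_2$, an initial point, and $\eta_0>0$ with the following property. For both NMM and FedH-N, the flow and the iterates at every scale $\eta\le\eta_0$ diverge exponentially.

The same proof settles an unconstrained problem.

**Corollary 1.** Consider Newton's method with momentum,

$$\ddot p+\varsigma\dot p+\nabla^2\phi(p)^{-1}\nabla\phi(p)=0,$$

over $C^2$ functions with $I\preceq\nabla^2\phi\preceq\kappa I$. If $\varsigma>(\sqrt\kappa-1)^2/(2\sqrt\kappa)$, every solution converges to the minimizer. If $0<\varsigma<(\sqrt\kappa-1)^2/(2\sqrt\kappa)$, some smooth $\phi$ on $\mathbb R^2$ has a divergent solution.

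Next, let $\gamma_{\rm FH}$ be the infimum of the ratios at which FedH-N fails to be stable on some $(m,\ell)$-instance.

**Theorem 2.** For every $\mu>0$,

$$\frac{4\kappa}{(\kappa+1)^2}\le\gamma_{\rm FH}\le\gamma^*.$$

Moreover, $\kappa\,\gamma_{\rm FH}\to4$ along every sequence of parameters $(m,\ell,\mu)$ with $\kappa_\mu\to\infty$.

**Remark 1.** For $m\ll\mu\ll\ell$, the critical ratio is about $4\mu/\ell$ for NMM and about $4m/\ell$ for FedH-N. Thus the penalty stabilizes the method with full Hessians, and the distributed approximation loses this benefit.

We now allow both types of clients and personalized stepsizes.

**Theorem 3.** FedHybrid is stable if there is $\theta>0$ such that every $i\in J_2$ satisfies

$$b_i(\ell_i+\mu)<\theta<a_im_i,\tag{N}$$

and every $i\in J_1$ satisfies at least one of

$$\theta<2\mu a_im_i,\tag{G1}$$

$$b_i<\theta<a_im_i(m_i+\mu).\tag{G2}$$

Once the clients agree on $\theta$, each can check its condition from local constants. Condition (G1) leaves the dual stepsize free. All stepsizes admitted by the convergence theorem of [1] satisfy (N) and (G2), with $\theta=\underline\alpha m^2/2$ in the notation of that paper.

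**Theorem 4.** Fix $m,\mu,a,a',\Lambda>0$. Let Newton-type clients use stepsizes $(a,b)$ with $b(\ell+\mu)=\Lambda$, and let gradient-type clients use $(a',b')$. The flow (6) has an unbounded trajectory on some smooth $(m,\ell)$-instance with $d=2$ in each of these cases:

(a) $\Lambda>4\mu a'm$, and $\ell$ and $b'$ are sufficiently large.

(b) $\Lambda>4a'm(m+\mu)$, $\ell$ is sufficiently large, and $b'$ is sufficiently small.

If $\mu/m$ is an integer, one Newton-type client suffices.

**Remark 2.** By Theorems 2 and 4, the upper limits in (N) and (G2) cannot be multiplied by more than $4$, and the one in (G1) cannot be multiplied by more than $2$. In Theorem 4 we may choose $a>\Lambda/m$. Each group of clients is then stable alone by Theorem 3, while their union is unstable.

The scale $\eta_0$ in our positive results depends on the modulus of continuity of the Hessians, whereas the stepsizes of [1] do not. The next result shows that this dependence is necessary for ratios of order $1/\kappa$ when $\mu\le m$.

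**Proposition 1.** Let $\gamma>(\kappa_\mu-1)^{-2}$. For every $\eta>0$ there is a smooth $(m,\ell)$-instance, depending on $\eta$, on which the iterates of NMM and FedH-N at scale $\eta$ diverge from some initial point.

For $\mu\le m$, the ratio of order $\kappa^{-2}$ in [1] is therefore the best possible order for stepsizes chosen from $m,\ell,\mu$ alone.

### 4.2 Proof Sketch

Complete proofs are in the appendices. They follow three steps.

**Step 1.** Each stability result comes from an explicit Lyapunov function, to which we apply the following lemma.

**Lemma 2.** Let $F$ be continuous with $\|F(\zeta)\|\le C\|\zeta\|$. Suppose that $V$ is $C^1$, that $V\asymp\|\zeta\|^2$, and that $\langle\nabla V,F\rangle\le-\varepsilon\|\zeta\|^2$ for some $\varepsilon>0$. Suppose also that

$$\|\nabla V(\zeta')-\nabla V(\zeta)\|\le C\big(\|\zeta'-\zeta\|+\|\zeta\|\,\|\nabla^2f(x')-\nabla^2f(x)\|\big).\tag{8}$$

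Then the method is stable.

**Step 2.** For the counterexamples, take $d=2$. Call a smooth function $\phi$ *admissible* if $\beta^{-1}I\preceq\nabla^2\phi\preceq\alpha^{-1}I$. With $\phi^*$ its convex conjugate, the objective $\phi^*-\frac\mu2|\cdot|^2$ has Hessian between $mI$ and $\ell I$. In the variable $p=\nabla\phi^*(x)$, a Newton-type client with this objective obeys

$$\dot p=-a(p-\lambda-\mu x_0),\qquad\dot\lambda=bDe,\tag{9}$$

where $x=\nabla\phi(p)$, $e=x_0-x$ and $D=\nabla^2\phi(p)^{-1}$.

Suppose that $\nabla^2\phi$ oscillates rapidly about $I/c$. Then $x\approx p/c$, but the average of $D$ exceeds $cI$ in the direction of the oscillation. If that direction turns with the trajectory, $D$ acts on $e$ like a complex number. The attainable numbers include the open disk

$$\mathbb D_c\ \text{ with diameter }\ [\,c,\ \alpha+\beta-\alpha\beta/c\,],\qquad c\in(\alpha,\beta).$$

We use two configurations.

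- In the *mirror configuration*, two Newton-type clients share an even objective and hold opposite states, and $x_0=0$. Here $\tilde H(0,u,-u)=(0,Du,-Du)$. Hence NMM and FedH-N both preserve the configuration and reduce to (9).
- In the *two-group configuration*, $n_2$ copies of the client (9) are joined by $n_1$ gradient-type clients with objective $\frac m2|x|^2$ and stepsizes $(a',b')$. Clients in the same group start from the same state. We put $\varrho=n_2/n_1$.

**Lemma 3.** Let $c\in(\alpha,\beta)$, and let $s\ne0$ be purely imaginary.

(a) In the mirror configuration with $a=1$, suppose that $-cs(s+1)/\gamma\in\mathbb D_c$. Then there are an even admissible $\phi$ and an initial point from which the flow, and the iterates at all small scales, diverge exponentially.

(b) In the two-group configuration, define

$$R(s)=\frac{\varrho}{m+s/a'}+\frac{\varrho}{\mu+b'/s}+\frac1{c-\mu+cs/a},\qquad Q(s)=-\frac sb\Big(\mu+\frac1{R(s)}\Big).\tag{10}$$

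If $Q(s)\in\mathbb D_c$, then the flow has an unbounded trajectory for some admissible $\phi$.

**Step 3.** We choose $c$, $s$ and $\varrho$ to match the bounds from Step 1. In Theorem 1, the harmonic mean $c=2\alpha\beta/(\alpha+\beta)$ gives both the Lyapunov function and the counterexample.

## 5 A Worked Example

The sharp counterexamples use rapidly oscillating Hessians, but convergence also fails for standard losses. Let $n=d=2$ and $\mu=1$.

Client 1 is gradient-type, with $f_1(x)=|x|^2/10$ and $(a_1,b_1)=(5/7,3)$. Client 2 is Newton-type, with $(a_2,b_2)=(5/4,3/4)$ and the regularized pseudo-Huber loss

$$f_2(x)=\tfrac1{10}|x|^2+\tfrac{44}5\sqrt{\tfrac{66}{65}}\,\sqrt{|x|^2+\tfrac1{65}}.$$

At $x=1$ we have $\nabla f_2=9$ and $D_2=\operatorname{diag}(4/3,10)$. Consider the state

$$(x_1,\lambda_1,x_2,\lambda_2)=\Big(\tfrac{-13+11\mathrm i}2,\ \tfrac{-21-9\mathrm i}2,\ 1,\ 15+6\mathrm i\Big).$$

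It gives

$$x_0=-5+2\mathrm i,\quad e_1=\tfrac{3-7\mathrm i}2,\quad e_2=-6+2\mathrm i,\quad r_1=\tfrac{77+91\mathrm i}{10},\quad r_2=-8\mathrm i.$$

Substituting in (6), the velocity of each coordinate is $\mathrm i$ times that coordinate. By rotational symmetry, this state multiplied by $e^{\mathrm it}$ is an exact periodic orbit. If client 2 switches to gradient-type updates, Theorem 3 gives convergence.

## 6 Conclusion

Newton-type primal-dual methods need a separation of time scales even on strongly convex problems. We determined it exactly for NMM, with the sharp leading constant for FedH-N, and within constant factors for ill-conditioned mixtures of clients.

Three points remain open. We have not decided the boundary case $\gamma=\gamma^*$. We have no exact formula for $\gamma_{\rm FH}$ at finite condition number. Finally, the two-group counterexamples concern the flow. They force arbitrarily large excursions of the iterates as $\eta\to0$, but we prove divergence at every small scale only in the mirror configuration.

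## Appendix A. Proof of Lemmas

### A.1 Proof of Lemma 1

Write $\nabla f(x)-\nabla f(x^*)=\bar H(x-x^*)$, where $\bar H$ is the average of the Hessian along the segment. Then $mI\preceq\bar H\preceq\ell I$ and

$$\begin{pmatrix}r\\e\end{pmatrix}=\begin{pmatrix}\bar H+\mu M&-M\\-M&-Z/\mu\end{pmatrix}\zeta.$$

A kernel vector $(u,v)$ satisfies $u^\top(\bar H+\mu M)u+\|Zv\|^2/\mu=0$. Hence $u=0$ and $Zv=0$, and the first row gives $Mv=0$. These matrices therefore form a compact family of invertible matrices, which proves the first equivalence. The second follows from the first row.

Let $g(\lambda)=\min_xL(x,\lambda)$. Implicit differentiation gives

$$-\nabla^2g=M(\nabla^2f+\mu M)^{-1}M+Z/\mu\succeq\beta^{-1}I.$$

Thus $L^*-g(\lambda)\ge\|\lambda-\lambda^*\|^2/(2\beta)$. Strong convexity in $x$ gives $L(x,\lambda)-g(\lambda)\le\frac12r^\top\Sigma^{-1}r$. Subtracting proves the claim. ∎

### A.2 Proof of Lemma 2

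Along the flow, $\dot V\le-\varepsilon'V$ for some $\varepsilon'>0$. For the iterates, fix a sublevel set of $V$ that contains the initial points. For $\zeta$ in this set and $\eta\le1$, (8) gives

$$V(\zeta+\eta F(\zeta))\le V(\zeta)-\eta\big(\varepsilon-C'\eta-C'\omega(C'\eta)\big)\|\zeta\|^2,$$

where $\omega$ is the modulus of continuity of $\nabla^2f$ on a fixed bounded set. For small $\eta$, the bracket exceeds $\varepsilon/2$. The sublevel set is then invariant, and $V$ decreases geometrically. ∎

### A.3 Oscillating Objectives

This section prepares the proof of Lemma 3. Here $\zeta$ denotes the reduced state. It is $(p,\lambda)\in\mathbb C^2$ in the mirror configuration and $(p,\lambda,x',\lambda')\in\mathbb C^4$ in the two-group configuration, where primes refer to the gradient-type group.

Fix $q\in\mathbb D_c$. The *linear model* is the complex-linear system obtained by replacing $x$ with $p/c$ and $De$ with $qe$. Put $\Delta=|q-c|^2/\operatorname{Re}(q-c)$. Since $q\in\mathbb D_c$,

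$$c<c+\Delta<\alpha+\beta-\alpha\beta/c.$$

For $e\ne0$ and a unit vector $\nu$ parallel to $(q-c)e$, direct calculation gives

$$(cI+\Delta\nu\nu^\top)e=qe.\tag{11}$$

**The profile.** There is a smooth $2\pi$-periodic function $G$ such that $1/c+G''$ takes values in $(1/\beta,1/\alpha)$ and $\Psi=(1/c+G'')^{-1}$ has mean $c+\Delta$.

To see this, start from a step function with values $1/\alpha$ and $1/\beta$ and mean $1/c$. Its reciprocal has mean $\alpha+\beta-\alpha\beta/c$. Mollify it slightly, then contract it toward the constant $1/c$ until its reciprocal has mean $c+\Delta$. Subtracting $1/c$ leaves a function of mean zero, which has a periodic second primitive.

**The objective.** Let $\vartheta$ be a smooth phase, with values in $\mathbb R/2\pi\mathbb Z$ and nonzero gradient on an open subset of the plane. Put $\nu=\nabla\vartheta/|\nabla\vartheta|$. For integers $N$ and smooth cutoffs $0\le\chi_N\le1$ supported in that set, define

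$$\phi_N(p)=\frac{|p|^2}{2c}+\frac{\chi_N(p)}{N^2|\nabla\vartheta(p)|^2}\,G(N\vartheta(p)).\tag{12}$$

In both applications, differentiation will give, uniformly in $p$ as $N\to\infty$,

$$\nabla\phi_N=p/c+o(1+|p|),\qquad\nabla^2\phi_N=I/c+\chi_NG''(N\vartheta)\nu\nu^\top+o(1).\tag{13}$$

In particular, $\phi_N$ is admissible for large $N$. The *averaged system* is obtained by replacing $x$ with $p/c$ and $D$ with $cI+\Delta\nu(p)\nu(p)^\top$.

**Lemma 4.** Assume (13), and let $U$ be an open subset of the domain of $\vartheta$. Let $\zeta$ solve the averaged system on $[0,1]$, with

$$p(t)\in U,\qquad\langle\nu(p),\dot p\rangle\ne0,\qquad\tfrac{d}{dt}|p|>0.$$

Suppose that every compact subset of $U\cap\{|p(0)|<|p|<|p(1)|\}$ lies in $\{\chi_N=1\}$ for large $N$. If $\zeta_N$ solves the true flow for $\phi_N$ and $\zeta_N(0)\to\zeta(0)$, then $\zeta_N\to\zeta$ uniformly on $[0,1]$.

*Proof.* The vector fields have uniformly linear growth, so the $\zeta_N$ are uniformly Lipschitz. Pass to a subsequence with uniform limit $\zeta_\infty$. The equation for $\dot p$ does not contain $D$, so $\dot p_N\to\dot p_\infty$ uniformly as well.

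Suppose that $\zeta_\infty=\zeta$ on $[0,t_0]$ with $t_0<1$. On a short interval $(t_0,t_1)$, the curve $p_\infty$ lies in $U$ and in the open annulus, and $\frac d{dt}\vartheta(p_\infty)\neq0$.

Put $\vartheta_N(t)=\vartheta(p_N(t))$. On compact subintervals, the bounded function

$$\big(\Psi(N\vartheta_N)-c-\Delta\big)\dot\vartheta_N$$

has a primitive of size $O(1/N)$. It therefore tends weakly to zero. Since $\dot\vartheta_N$ converges uniformly to a nonvanishing function, $\Psi(N\vartheta_N)$ tends weakly to $c+\Delta$.

By (13), $D(p_N)=cI+(\Psi(N\vartheta_N)-c)\nu\nu^\top+o(1)$. Passing to the limit in the integral equations shows that $\zeta_\infty$ solves the averaged system on $(t_0,t_1)$. That system is smooth for $p\in U$, so uniqueness gives $\zeta_\infty=\zeta$ beyond $t_0$. Hence every subsequential limit equals $\zeta$ on $[0,1]$. ∎

**An invariant cone.** Call $q$ *regular* if the linear model has a simple eigenvalue $s$ with these properties:

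- $\sigma=\operatorname{Re}s$ is positive and exceeds the real part of every other eigenvalue.
- Its eigenvector satisfies $\langle(q-c)e,sp\rangle\ne0$.

For regular $q$, split $\zeta=\zeta_\parallel+\zeta_\perp$ along this eigenline and its invariant complement. Choose a norm on the complement in which the linear model grows at a rate smaller than $\sigma$. Then the linear model maps the cone

$$\mathcal K=\{\zeta\ne0:\|\zeta_\perp\|\le\varepsilon\|\zeta_\parallel\|\}$$

into its interior at all positive times. For small $\varepsilon$, continuity gives, throughout $\mathcal K$ and for the linear model,

$$\langle(q-c)e,\dot p\rangle\ne0,\qquad p\neq 0,\qquad\tfrac d{dt}\log|p|\ge\sigma/2.\tag{14}$$

### A.4 Proof of Lemma 3

**Part (a).** The linear model is $\dot p=\lambda-p$, $\dot\lambda=-\gamma qp/c$. For $q=-cs(s+1)/\gamma$, its eigenvalues are $s$ and $-1-s$. At $s=\mathrm i\omega$,

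$$\operatorname{Im}q=-c\omega/\gamma\ne0,\qquad\operatorname{Re}\big((q-c)\bar s\big)=-c\omega^2/\gamma\ne0.$$

Since $e=-p/c$, moving $s$ slightly into the right half-plane gives a regular, nonreal $q\in\mathbb D_c$.

On $U=\mathbb C\setminus\{0\}$, take the spiral phase

$$\vartheta(p)=\arg p+\frac{\operatorname{Re}(q-c)}{\operatorname{Im}q}\log|p|.$$

Its gradient is parallel to $(q-c)p$. By (11), the averaged system is exactly the linear model.

Use a fixed radial cutoff that vanishes near $0$ and equals $1$ for $|p|\ge1/2$. Take $N$ even. Then $\phi_N$ is even, and it is homogeneous of degree two on $|p|\ge1/2$. Differentiation and homogeneity give (13).

The set $\mathcal S=\mathcal K\cap\{|p|=1\}$ is compact. By Lemma 4, the true solutions converge to those of the linear model uniformly over $t\in[0,1]$ and initial states in $\mathcal S$. Using (14), fix $N$ so large that every true solution from $\mathcal S$ keeps $|p|>3/4$ on $[0,1]$ and ends in the interior of $\mathcal K$ with $|p|>e^{\sigma/4}$.

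For this fixed $N$, the vector field in the original variables $(x,\lambda)$ is smooth. By compactness and convergence of Euler's method, the same conclusions hold for the first $\lceil1/\eta\rceil$ iterates whenever $\eta\le\eta_0$.

On $|p|\ge1/2$, the flow and the iteration commute with dilations by factors at least $1$. We can therefore rescale and repeat the argument. Each repetition multiplies $|p|$ by at least $e^{\sigma/4}$, which proves (a).

**Part (b).** We first find a regular gain. Consider a solution of the linear model proportional to $e^{st}$, with $\operatorname{Re}s>0$. Put

$$v=\lambda+\mu e,\qquad v'=\lambda'+\mu e',\qquad Y(s)=c-\mu+cs/a.$$

The two primal equations, the gradient-type dual equation and the consensus update read

$$v=Yx,\qquad v'=(m+s/a')x'=(\mu+b'/s)e',\qquad v'=-\varrho v.$$

Hence $e=x'+e'-x=-R(s)v$ and $\lambda=(1+\mu R(s))v$. Every term of $R(s)$ has positive real part. For a nonzero solution, the remaining equation $s\lambda=bqe$ is therefore equivalent to $q=Q(s)$.

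The gain $q$ enters the system matrix through a rank-one term, so the characteristic polynomial is affine in $q$. By the equivalence just proved, it equals $P(s)(q-Q(s))$ in the right half-plane, with $P$ nonvanishing there. By hypothesis, $\mathbb D_c$ contains a nonempty open set of gains for which some eigenvalue lies in that half-plane.

Within this set, choose a disk on which all inverse branches $s_j(q)$ of the nonconstant rational function $Q$ are holomorphic and distinct. The eigenvalues in the right half-plane are then simple. Two further conditions hold outside a nowhere dense subset of the disk.

- The real parts of the $s_j$ are distinct. Otherwise two branches would differ by a nonzero imaginary constant on an open set. This would make $Q$ periodic, which is impossible.
- At every $s_j$ in the right half-plane, $(Q-c)RY/s$ has nonzero real part. Indeed, it is a nonzero rational function with real coefficients, so it is not an imaginary constant.

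Since $e/p=-RY/c$, these conditions give a regular $q$. Fix it and its cone $\mathcal K$.

We now construct $\phi$ on successive annuli, starting from $|p|^2/(2c)$ and a state in $\mathcal K$. Suppose that the trajectory has reached radius $\rho_j$ for the first time, at a state in $\mathcal K$, and that $\phi$ is still quadratic on $|p|\ge\rho_j$.

Let $\zeta(t)$, $0\le t\le1$, solve the linear model from this state. Put $\rho_{j+1}=|p(1)|$, so that $\rho_{j+1}\ge e^{\sigma/2}\rho_j$. By (14), $p(t)$ is an embedded arc. Let $\nu(t)$ be the unit vector in the direction of $(q-c)e(t)$. In a tubular neighborhood of the slightly extended arc, define

$$\vartheta\big(p(t)+u\,\mathrm i\dot p(t)\big)=\int_0^t\langle\nu,\dot p\rangle\,dt'+u\,\langle\nu(t),\mathrm i\dot p(t)\rangle.$$

Then $\nabla\vartheta=\nu$ on the arc. By (11), $\zeta$ also solves the averaged system.

Take $\chi_N$ to be a product of two cutoffs. The first is fixed, is compactly supported where $\nabla\vartheta\ne0$, and equals $1$ on a neighborhood $U$ of the arc. The second is radial, is supported in $\rho_j<|p|<\rho_{j+1}$, and has transition layers of width $N^{-1/2}$. Then $\nabla\chi_N=O(N^{1/2})$ and $\nabla^2\chi_N=O(N)$, so (13) holds.

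By Lemma 4 and (14), for large $N$ the true trajectory moves outward. It reaches radius $\rho_{j+1}$ at a time close to $1$ and at a state close to $\zeta(1)\in\operatorname{int}\mathcal K$. Fix such an $N$, and add the oscillating term of (12) to $\phi$. This does not change the earlier part of the trajectory.

The added terms have disjoint, locally finite supports. The limiting function is therefore smooth and admissible, and its trajectory reaches every radius $\rho_j$. ∎

## Appendix B. Proof of Theorems

Each Lyapunov function below is a linear combination of $L^*-L$, a Bregman divergence, and quadratic forms in $(r,\zeta)$. Each such term is $O(\|\zeta\|^2)$. Its gradient is a sum of Lipschitz functions vanishing at $\zeta=0$, some multiplied by $\nabla^2f(x)$, so (8) holds. To apply Lemma 2, it remains to prove a quadratic lower bound on $V$ and on $-\dot V$.

### B.1 Proof of Theorem 1 and Corollary 1

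Put $c=2\alpha\beta/(\alpha+\beta)$. Then

$$c<2\alpha,\qquad2K^2c=\alpha+\beta,\qquad K^2c^2=\alpha\beta.$$

**Part (a).** Use the coordinates $x$ and $u=\mathbb 1_n\otimes x_0-Zx$. With $\psi(x)=f(x)+\frac\mu2\|Mx\|^2$,

$$\tilde L=\big[\psi(x)-\langle\lambda,Mx\rangle\big]+\big[\langle Z\lambda,u\rangle+\tfrac\mu2\|u\|^2\big].$$

Newton directions are invariant under linear changes of coordinates, so the two brackets evolve independently. The second gives $\dot u=-u-Z\lambda/\mu$ and $Z\dot\lambda=\gamma\mu u$. This linear system, and its iterates at small scales, converge for every $\gamma>0$. It remains to treat the first bracket, for which we may set $Z\lambda=0$.

Let $H=\nabla^2\psi(x)$, $y=-Mx$, $w=Mr$ and $z=Zr$. Let $D$ be the inverse of $MH^{-1}M$ on the range of $M$. For $v$ in that range,

$$v^\top Dv=\min\{\xi^\top H\xi:M\xi=v\},$$

so $\alpha I\preceq D\preceq\beta I$. The flow is $\dot x=-H^{-1}r$, $\dot\lambda=\gamma Dy$. Hence

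$$\dot z=-z,\qquad\dot w=-w-\gamma Dy,\qquad\dot y=D^{-1}w+MH^{-1}z.$$

The Bregman divergence $B=\psi(x^*)-\psi(x)-\langle\nabla\psi(x),x^*-x\rangle$ satisfies

$$B\ge\tfrac\alpha2\|y\|^2,\qquad\dot B=-\langle x-x^*,r\rangle=\langle y,w\rangle-\langle x-x^*,z\rangle.$$

Define

$$V_0=\frac1c\Big\|w+\frac c2y\Big\|^2+(1+4\gamma K)\Big(B-\frac c4\|y\|^2\Big).$$

Since $c<2\alpha$, $V_0$ is at least a positive multiple of $\|y\|^2+\|w\|^2$. With $\hat D=2cI-c^2D^{-1}$, differentiation gives

$$-\dot V_0=\gamma\,y^\top Dy+\frac{2\gamma}c\,y^\top(D-K\hat D)w+\frac1{c^2}w^\top\hat Dw+O(\|z\|\|\zeta\|).\tag{15}$$

Let $\delta\in[\alpha,\beta]$ be an eigenvalue of $D$, and put $\hat\delta=2c-c^2/\delta$. Then

$$\delta-\hat\delta=\frac{(\delta-c)^2}\delta\ge0,\qquad K^2\hat\delta-\delta=\frac{(\delta-\alpha)(\beta-\delta)}\delta\ge0.$$

Thus $\hat\delta>0$ and $t=\sqrt{\delta/\hat\delta}\in[1,K]$. It follows that

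$$\frac{(\delta-K\hat\delta)^2}{\delta\hat\delta}=\Big(t-\frac Kt\Big)^2\le(K-1)^2<\frac1\gamma.$$

So the quadratic form in (15) is positive definite on every eigenspace of $D$, uniformly in $\delta$.

By Lemma 1, $\|\zeta\|\asymp\|y\|+\|w\|+\|z\|$. Since $\dot z=-z$, Young's inequality shows that $V=V_0+C\|z\|^2$ satisfies Lemma 2 for large $C$.

**Part (b).** For our choice of $c$, the disk $\mathbb D_c$ has diameter $[c,K^2c]$. Take $s=\mathrm i\sqrt{\gamma K}$. Then

$$-s(s+1)/\gamma=K-\mathrm i\sqrt{K/\gamma}.$$

This point lies in the open disk with diameter $[1,K^2]$ exactly when

$$(K-1)(K-K^2)+K/\gamma<0,$$

that is, when $\gamma>(K-1)^{-2}$. Lemma 3(a) applies. ∎

**Corollary 1.** Take $[\alpha,\beta]=[1/\kappa,1]$, and rescale time so that the friction is $1$ and $\gamma=\varsigma^{-2}$. The calculation in part (a) applies with

$$y=\nabla\phi(p),\qquad w=\dot p,\qquad D=\nabla^2\phi(p)^{-1},\qquad B=\phi(p)-\min\phi,\qquad z=0.$$

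It gives convergence when $\varsigma>K-1$. Conversely, eliminating $\lambda$ from (9) with $x_0=0$ gives the momentum equation. Part (b) therefore gives divergence when $\varsigma<K-1$. ∎

### B.2 Proof of the Two-Sided Bound in Theorem 2

The upper bound is Theorem 1(b). For the lower bound, put

$$S=m+\ell,\qquad T=2m\ell+\mu S,\qquad\gamma_0=\frac{4m\ell}{S^2},\qquad C_1=\frac{ST}{2m\ell\alpha\beta},\qquad C_2=\frac T{\mu m\ell}.$$

Suppose that $\gamma<\gamma_0$. With $w=Mr$ and $z=Zr$, define

$$V=L^*-L+\tfrac{C_1}2\|w\|^2+\tfrac{C_2}2\|z\|^2.$$

Since $T\ge2m\beta$ and $T>\mu\ell$, we have $C_1>1/\alpha$ and $C_2>1/m$. Lemma 1 with $\Sigma=mZ+\alpha M$ gives $V\asymp\|\zeta\|^2$.

Let $D=\nabla^2f(x)+\mu I$ and $v=\dot\lambda=\gamma De$. By (4),

$$\dot w=-w-Mv,\qquad\dot z=-z+\mu ZD^{-1}r.$$

Put $u=Tz/(\mu S)$. Using $w\perp z$, we obtain

$$\dot V=r^\top D^{-1}r-\frac1\gamma v^\top D^{-1}v-C_1\langle w,r+v-u\rangle-\frac S{m\ell}\langle u,r-\mu D^{-1}r\rangle.$$

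In an orthonormal eigenbasis of $D$, this is a sum of scalar quadratic forms

$$\Phi_\delta(r,v,u)=\frac{r^2}\delta-\frac{v^2}{\gamma\delta}-C_1w(r+v-u)-\frac S{m\ell}\Big(1-\frac\mu\delta\Big)ur,\qquad w=r-\frac{\mu S}Tu,$$

with $\delta\in[\alpha,\beta]$. The form is affine in $1/\delta$, so it suffices to prove negative definiteness at the two endpoints.

Let $\{h,h'\}=\{m,\ell\}$, $\delta=h+\mu$ and $\delta'=h'+\mu$. Expanding both sides verifies the identity

$$-4m\ell\delta\,\Phi_\delta=\Big(Sv+\frac{Tw}{\delta'}\Big)^2+\Big(1-\frac{h'^2}{\delta'^2}\Big)\big(Su-(h'-h)r\big)^2+4m\ell\Big(\frac1\gamma-\frac1{\gamma_0}\Big)v^2.$$

If the right side vanishes, then $v=w=0$ and $Tr=\mu Su=\mu(h'-h)r$. Since $T>\mu|h'-h|$, this forces $r=u=0$.

Therefore $\dot V\le-\varepsilon(\|r\|^2+\|v\|^2)$ for some $\varepsilon>0$. Lemmas 1 and 2 complete the proof. ∎

### B.3 Proof of Theorem 3

Assign each client one condition that it satisfies. Put $V=\frac\theta2(L^*-L)+\sum_iV_i$, where

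$$V_i=\begin{cases}\frac{a_i}2\|r_i\|^2&\text{under (N)},\\[2pt]\frac\mu2\big(a_i\|r_i\|^2+b_i\|e_i\|^2\big)&\text{under (G1)},\\[2pt]\frac{a_i(m_i+\mu)}2\|r_i\|^2&\text{under (G2)}.\end{cases}$$

In each case, the coefficient of $\|r_i\|^2$ exceeds $\theta/(4m_i)$. Lemma 1 with $\Sigma=\operatorname{diag}(m_iI)$ gives $V\asymp\|\zeta\|^2$.

Let $H_i=\nabla^2f_i(x_i)$, $\xi_i=-\dot x_i$, $v_i=\dot\lambda_i$ and $u=\mu\dot x_0$. Then

$$\dot r_i=-(H_i+\mu I)\xi_i-v_i-u,\qquad\dot e_i=\xi_i+u/\mu,\qquad\sum_i(u+\mu\xi_i+v_i)=0.$$

Hence $\dot V=\sum_iT_i$, where

$$T_i=\tfrac\theta2\big(\langle r_i,\xi_i\rangle-\langle e_i,v_i\rangle\big)+\dot V_i-\langle u,u+\mu\xi_i+v_i\rangle.$$

**Case (G1).** Substitution gives

$$-T_i=\xi_i^\top\Big(\mu H_i-\frac\theta{2a_i}I\Big)\xi_i+\frac\theta{2b_i}\|v_i\|^2+\|u+\mu\xi_i\|^2.$$

The matrix in the first term is uniformly positive definite.

**Case (N).** Let $\rho_i=a_ir_i=D_i\xi_i$, so that $\dot V_i=-\langle\rho_i,\rho_i+v_i+u\rangle$. Consider an eigendirection of $D_i$ with eigenvalue $\delta$. Write $\rho,v,u$ for the components in that direction, and put $t=\mu/\delta<1$. The contribution of this direction to $-2T_i$ is

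$$(\rho+u+v)^2+t(\rho+u)^2+(1-t)u^2+\frac{\delta-\mu-\theta/a_i}\delta\,\rho^2+\Big(\frac\theta{b_i\delta}-1\Big)v^2.\tag{16}$$

The last two coefficients are uniformly positive by (N).

**Case (G2).** Put $\delta=m_i+\mu$ and $\rho_i=\delta\xi_i$. Then $\dot V_i\le-\langle\rho_i,\rho_i+v_i+u\rangle$. Thus (16), summed over coordinates, is a lower bound for $-2T_i$ after replacing $(a_i,b_i)$ by $(a_i\delta,b_i/\delta)$. Its last two coefficients are positive by (G2).

In all cases, $T_i\le-\varepsilon(\|r_i\|^2+\|e_i\|^2)$ for some $\varepsilon>0$. Lemmas 1 and 2 give stability. ∎

### B.4 Proof of Theorem 4 and of the Limit in Theorem 2

We apply Lemma 3(b) with

$$c=\sqrt{\alpha\beta},\qquad s=\mathrm it\,a'm,$$

where $t>0$ is a small fixed number. As $\kappa_\mu\to\infty$, the diameter of $\beta^{-1}\mathbb D_c$ tends to $[0,1]$. The last term of $R(s)$ in (10) is at most $1/(c-\mu)=o(1/\mu)$ in modulus.

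For $\tau\in(0,1]$, define

$$R_\tau=\frac\tau{1+\mathrm it}+1-\tau,\qquad q_\tau=-\mathrm it\tau\Big(1+\frac1{R_\tau}\Big)=-\mathrm it\tau\,\frac{2+\mathrm it(2-\tau)}{1+\mathrm it(1-\tau)}.$$

Then

$$\operatorname{Re}q_\tau=\frac{t^2\tau^2}{1+t^2(1-\tau)^2}>0,\qquad\frac{|q_\tau|^2}{\operatorname{Re}q_\tau}=4+t^2(2-\tau)^2.$$

Given $\Gamma>4$, choose $t$ with $4+4t^2<\Gamma$. The point $q_\tau/\Gamma$ then lies in the open disk with diameter $[0,1]$. Consequently, Lemma 3(b) eventually applies whenever

$$Q(s)/\beta\longrightarrow q_\tau/\Gamma.\tag{17}$$

**Theorem 4(a).** Let $\ell,b'\to\infty$, and take rational $\varrho\to m/\mu$. Then $\mu R(s)\to R_1$ and $bQ(s)\to a'm\mu\,q_1$. This gives (17) with $\Gamma=\Lambda/(a'm\mu)>4$.

**Theorem 4(b).** Let $\ell\to\infty$ and $b'\to0$, and take rational $\varrho\to m/\alpha$. With $\tau=\mu/\alpha$, we have $\mu R(s)\to R_\tau$ and $bQ(s)\to a'm\alpha\,q_\tau$. This gives (17) with $\Gamma=\Lambda/(a'm\alpha)>4$.

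If $\mu/m$ is an integer, either limiting value of $\varrho$ is attained with $n_2=1$.

**The limit in Theorem 2.** Since $\kappa\ge\kappa_\mu$, Section B.2 gives $\liminf\kappa\gamma_{\rm FH}\ge4$. For the reverse inequality, fix $\Gamma>4$ and put $\gamma=\Gamma/\kappa$. Passing to a subsequence, assume that $\mu/\alpha\to\tau\in[0,1]$.

If $\tau=0$, then $\kappa\gamma^*\to4$, and Theorem 1(b) eventually applies.

Suppose that $\tau>0$. A Newton-type client with objective $\frac m2|x|^2$ and stepsizes $(1,\gamma)$ behaves exactly like a gradient-type client with $a'=1/\alpha$ and $b'=\gamma\alpha$. The two-group configuration with these stepsizes is therefore an instance of FedH-N. Moreover,

$$\frac{b'}{\mu|s|}=\frac{\Gamma\alpha^2}{t\mu\ell}\to0.$$

Choose rational $\varrho$ with $\varrho\alpha/m\to1$. Then $\mu R(s)\to R_\tau$ and $\gamma Q(s)/m\to q_\tau$. Since $\gamma\beta/m\to\Gamma$, (17) holds.

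In both cases, $\kappa\gamma_{\rm FH}\le\Gamma$ eventually. Letting $\Gamma\downarrow4$ completes the proof. ∎

### B.5 Proof of Proposition 1

Since $\gamma>\alpha^2/(\beta-\alpha)^2$, we can choose $c\in(\alpha,\beta)$ with $c/\sqrt\gamma<\beta-\alpha$. Put $s=\mathrm i\sqrt\gamma$ and $\bar\delta=(\alpha+\beta)/2$. The real-linear map

$$D_0v=\bar\delta v-\frac{cs}{2\gamma}\bar v$$

is symmetric, and its eigenvalues $\bar\delta\pm c/(2\sqrt\gamma)$ lie in $(\alpha,\beta)$. With $\lambda^0=c/2+\bar\delta s$, it satisfies

$$D_0s=\lambda^0-c,\qquad-\gamma D_01=s\lambda^0.\tag{18}$$

Let $x^k=(1+\eta s)^k$, and let $D_k$ be $D_0$ conjugated by the rotation through $\arg x^k$. Choose radii $\rho_k\le1$ so that the closed disks of these radii around the points $\pm x^k$ are disjoint.

Let $0\le\chi\le1$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Start from $\frac c2|x|^2$ and, around each point $\pm x^k$, add

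$$\tfrac12\,\chi\big(\varepsilon\log(|v|/\rho_k)\big)\,v^\top(D_k-cI)v,\qquad v=x\mp x^k.$$

The Hessian of this term is $\chi\cdot(D_k-cI)+O(\varepsilon)$, uniformly in $k$. For small $\varepsilon$, the resulting function $\psi$ is smooth and even, and

$$\alpha I\preceq\nabla^2\psi\preceq\beta I,\qquad\nabla\psi(x^k)=cx^k,\qquad\nabla^2\psi(x^k)=D_k.$$

Give both clients the objective $\psi-\frac\mu2|\cdot|^2$, and start in the mirror configuration at $(1,\lambda^0)$. By (18), the first client's iterates are exactly $(x^k,\lambda^0x^k)$. They diverge because $|1+\eta s|>1$. ∎
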